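# Variables versus constraints in ideal formulations of disjunctions with network flow representation

Claude

*Autonomous unpublished manuscript*

**Abstract**

A network flow representable disjunction of $m$ polytopes in $\mathbb R^n$ has two standard ideal formulations. Balas' formulation has about $mn$ variables, while the cut formulation copies no variables but may have exponentially many inequalities. We study what lies between them when each alternative is a cube defined by a perfect matching between two fixed halves of the coordinates. Let $N$ be the permitted number of inequalities. For fixed $\eta>0$, large $n$, and almost all choices of $m\le n^{1-\eta}$ matchings, $\Omega(mn)$ variables are necessary even for $N=2^{n^{1-\eta}/m}$. For the $n/2$ cyclic shifts and $n^3\le N\le 2^n$, the least number of variables is $\Theta(n^2/\log N)$. For any $m\le n$ matchings and $N\ge n^3$, a simple partial aggregation of Balas' variables is optimal up to a factor of $O((\log\log N)^2)$. The lower bounds remain valid if the linear inequalities are replaced by convex polynomial inequalities, second-order cone constraints, or linear matrix inequalities of order at most $\log N$.

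**Keywords** Disjunctive programming · Embedding formulations · Extended formulations · Lower bounds

## 1 Introduction

A disjunctive constraint, in the sense of Balas (1979), requires that

$$x\in\bigcup_{i=1}^m P_i, \tag{1}$$

where in this paper the $P_i=\{x\in\mathbb R^n\mid A^ix\le b^i\}$ are nonempty polytopes. If a binary variable $\lambda_i$ selects the $i$th alternative, then the strongest convex relaxation of (1) is the *Cayley embedding*

$$P^{\text{emb}}=\operatorname{conv}\Big(\bigcup_{i=1}^m P_i\times\epsilon_i\Big), \tag{2}$$

where $\epsilon_i$ is the $i$th unit vector of $\mathbb R^m$. The relaxation of an ideal formulation projects onto this polytope (Vielma, 2018). By a theorem of Balas (1985), one such relaxation is

$$x=\sum_{i=1}^m y^i,\qquad A^iy^i\le b^i\lambda_i\quad\forall i\in[\![m]\!],\qquad \sum_{i=1}^m\lambda_i=1,\qquad \lambda\ge0. \tag{3}$$

This system has few inequalities, but it has $mn$ auxiliary variables. Much work has gone into removing them, see Jeroslow (1988), Blair (1990), and Vielma (2018; 2019).

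Kis and Horváth (2022) removed all of them for disjunctions with a network flow representation, by describing $P^{\text{emb}}$ through the $s-t$ cuts of a network. Dobrovoczki and Kis (2024) proved that these are the disjunctions whose alternatives are given by laminar families of upper bounds. As there may be about $2^n$ cut inequalities, they developed facet separation algorithms, and on their larger test instances branch-and-cut was faster than solving (3).

These results raise a basic question. Is there an ideal formulation with far fewer variables than (3), and with few enough constraints that no separation is needed? We answer it using *matching disjunctions*, in which $P_i$ is defined by $x\ge0$ and $x_u+x_v=1$ for the edges $uv$ of a perfect matching between two fixed halves of the coordinates. Let $N$ be the permitted number of inequalities.

1. **Balas' variable copies cannot be avoided.** Fix $\eta\in(0,1)$. For large $n$ and almost all matching disjunctions with $m\le n^{1-\eta}$ alternatives, $\Omega(mn)$ variables are needed even if $N=2^{n^{1-\eta}/m}$ (Theorem 3). For instance, if $m=\lfloor n^{0.01}\rfloor$, then saving more than a constant factor over (3) requires $2^{n^{0.98}}$ inequalities, whereas about $2^n$ inequalities eliminate every copy.
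2. **An exact trade-off.** For the $n/2$ cyclic shifts and every $n^3\le N\le2^n$, the least number of variables is $\Theta(n^2/\log N)$ (Theorem 1).
3. **A characterization for each instance.** For every matching disjunction with $m\le n$ and every $N\ge n^3$, the least number of variables equals a covering number of the underlying graph, up to a factor of $O((\log\log N)^2)$. It is attained, within this factor, by splitting the network into pieces and writing the cut formulation of each piece (Theorem 4).

The lower bounds also hold for nonlinear formulations. Each constraint may be a convex polynomial inequality of any degree, a second-order cone constraint of any dimension, or a linear matrix inequality of order at most $\log N$.

The closest earlier result is due to Conforti et al. (2020). They construct two polytopes in $\mathbb R^n$ such that every polynomial-size linear formulation of the convex hull of their union has $\Omega(n)$ additional variables. Their proof counts faces: a polytope with $f$ facets needs $\Omega(\log f/\log N)$ additional variables. A network flow representable polytope has at most $2^n+n+m$ facets, so this argument cannot detect the factor $m$ in (3). Lower bounds on extension complexity, from Yannakakis (1991) to recent ones such as Pelleriti and Pokutta (2026), concern the least possible $N$. In our setting $N$ is allowed to be far above that minimum.

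We work with the factorization of slacks due to Yannakakis (1991), extended to cones by Gouveia et al. (2013), but we bound the *linear dimension* spanned by the factors instead of their number. Along a nested sequence of cuts the factors form a block triangular matrix. A sampling argument shows that each factor is concentrated on few coordinates, which forces the diagonal blocks to have large rank. Nonlinear constraints enter only through the length of their chains of faces, a parameter that Saunderson (2020) used to bound the number of cones in a lift.

The paper is organized as follows. Section 2 contains the definitions and the basic tools. Partial aggregation is described in Sect. 3, and cyclic shifts are treated in Sect. 4. In Sect. 5 we prove a lower bound valid for every matching disjunction, from which Theorems 3 and 4 are derived in Sect. 6. Section 7 concludes the paper.

## 2 Background and preliminary results

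We write $[\![m]\!]=\{1,\dots,m\}$ and $x(A)=\sum_{v\in A}x_v$, and $\log$ is the binary logarithm. A *$q$-random subset* contains each element independently with probability $q$. The coordinates of $x$ are indexed by a set $V$ of $n$ *nodes*, partitioned into two *sides* $L$ and $R$ of size $n/2$.

**Definition 1** (Matching disjunction) Let $M_1,\dots,M_m$ be perfect matchings between $L$ and $R$. The corresponding *matching disjunction* has the alternatives

$$P_i=\{x\in\mathbb R^V_{\ge0}\mid x(V)=n/2,\ \ x_u+x_v\le1\ \ \forall uv\in M_i\}. \tag{4}$$

The edges of a matching form a laminar family, so $P^{\text{emb}}$ is network flow representable, of the type $P^{\text{emb}}_=$ in Sect. 3 of Dobrovoczki and Kis (2024). The equation in (4) forces $x_u+x_v=1$ for all $uv\in M_i$, so $P_i$ is a cube of dimension $n/2$.

Let $H=(V,E)$ be the multigraph whose edge set is the disjoint union of the $M_i$, and let $i(e)$ be the index of the matching that contains $e$. We denote by $E[J]$ the set of edges with both ends in $J$, and by $\delta(A)$ the set of edges with exactly one end in $A$.

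Let $\mathcal X$ be the set of vertices of $P^{\text{emb}}$. A vertex consists of an index $i$ and a *chosen end* of every edge of $M_i$, at which $x$ equals 1. For $A\subseteq V$, let $k_i(A)$ be the number of edges of $M_i$ that meet $A$. The cut inequality $x(A)\le\sum_i k_i(A)\lambda_i$ has slack $s_A=\sum_i k_i(A)\lambda_i-x(A)$. At a vertex $p$ with index $i$,

$$s_A(p)=|\{e\in M_i\cap\delta(A)\mid\text{the chosen end of }e\text{ is not in }A\}|. \tag{5}$$

**Definition 2** (Formulation) A *formulation* with $D$ variables and $N\ge1$ constraints is a set

$$Q=C_0\cap C_1\cap\dots\cap C_N\subseteq\mathbb R^D$$

together with an affine map $\psi$ such that $\psi(Q)=P^{\text{emb}}$. Here $C_0$ is an affine subspace, and the *constraints* $C_1,\dots,C_N$ are convex sets. The formulation is *linear* if the constraints are closed half-spaces.

Thus equations are not counted, and coefficients are arbitrary real numbers. In particular, our lower bounds also hold for the polytope $P^{\text{emb}}_\le$ obtained by dropping the equation from (4).

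**Definition 3** (Height) The *height* of a nonempty convex set is the largest number of members in a strictly increasing chain of its nonempty faces, where the set itself counts as a face.

**Proposition 1** *A constraint $f\le0$, where $f$ is a convex polynomial, has height at most 2. A second-order cone constraint has height at most 3. A linear matrix inequality of order $b$ has height at most $b+1$.*

For the rest of this section, fix a formulation whose constraints have height at most $h$. For each $p\in\mathcal X$, fix a *lift* $\hat p\in Q$ with $\psi(\hat p)=p$. For $X\subseteq\mathcal X$ and $k\in[\![N]\!]$, let $F_k(X)$ be the smallest face of $C_k$ that contains the lifts of all members of $X$, with $F_k(\emptyset)=\emptyset$. Define

$$\operatorname{cl}_k(X)=\{p\in\mathcal X\mid\hat p\in F_k(X)\}.$$

This operator is monotone in $X$.

**Proposition 2** *For each $A\subseteq V$ there are a set $K(A)\subseteq[\![N]\!]$ with $|K(A)|\le D+1$ and functions $g_{A,k}:\mathcal X\to\mathbb R_{\ge0}$, $k\in K(A)$, with the following properties:*

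1. *$s_A=\sum_{k\in K(A)}g_{A,k}$ on $\mathcal X$.*
2. *If $s_A$ vanishes on $X\subseteq\mathcal X$, then $g_{A,k}$ vanishes on $\operatorname{cl}_k(X)$.*
3. *The functions $g_{A,k}$, over all $A$ and $k$, span a space of dimension at most $D+1$.*

We fix these functions once and for all. For $Y\subseteq\mathcal X$, let $\rho(A,Y)$ be the rank of the matrix $(g_{A,k}(p))_{k\in K(A),\,p\in Y}$. The next two statements bound these ranks from above and from below.

**Proposition 3** *Let $A_1,\dots,A_T\subseteq V$ and $Y_1,\dots,Y_T\subseteq\mathcal X$. If $s_{A_t}$ vanishes on $Y_{t'}$ whenever $t<t'$, then $\sum_t\rho(A_t,Y_t)\le D+1$.*

**Proposition 4** *Suppose that $s_A=1$ on $Y$, and let $y\in\mathbb R^Y_{\ge0}$. With the convention $0/0=0$,*

$$\rho(A,Y)\ge\sum_{k\in K(A)}\frac{\sum_{p\in Y}y_p\,g_{A,k}(p)^2}{\sum_{p\in Y}y_p\,g_{A,k}(p)}. \tag{6}$$

*In particular, if each $g_{A,k}$ is nonzero at no more than $w$ points of $Y$, then $\rho(A,Y)\ge|Y|/w$.*

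Our last tool adapts the sampling lemma of Karger et al. (1995) from forests to chains of faces.

**Proposition 5** *Fix $k\in[\![N]\!]$. Let $\xi_1,\dots,\xi_T$ be independent 0–1 random variables, each taking either value with probability at least $1/4$. Let $X^0_j,X^1_j\subseteq\mathcal X$ be determined by $\xi_1,\dots,\xi_{j-1}$. Call the index $j$ live if*

$$X_j^0\cup X_j^1\not\subseteq\operatorname{cl}_k\Big(\bigcup_{j'<j}X_{j'}^{\xi_{j'}}\Big).$$

*Then the number $\ell$ of live indices satisfies $\mathbb E\,2^{\ell/6}\le2^h$.*

Propositions 1–5 are proved in Appendix A.

## 3 Partial aggregation

We first describe the formulations against which the lower bounds will be measured.

**Definition 4** (Covering number) For $w\ge2$, a *$w$-cover* of $H$ is a family of node sets $J_1,\dots,J_T$, each of size at most $w$, such that every edge lies in some $E[J_j]$. Its *cost* is $\sum_j|J_j|$. The least cost of a $w$-cover is denoted by $\tau_w(H)$.

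The same cost appears for covers by bicliques in the formulations of edge polytopes by Fiorini et al. (2013). Here the pieces are arbitrary but small.

**Proposition 6** *Let $n\ge4$, $m\le n$, $N\ge n^3$ and $w=\frac13\log N$. Every matching disjunction has a linear formulation with at most $N$ inequalities and at most $3\tau_w(H)$ variables. Moreover, $\tau_w(H)\le n+2n^2/w$.*

*Proof* Take an optimal $w$-cover, and partition $E$ into sets $E_j\subseteq E[J_j]$. Introduce a vector $z^j\in\mathbb R^{J_j}$ for each $j$, and consider the system

$$\begin{aligned}
&\lambda\ge0,\qquad\sum_{i=1}^m\lambda_i=1,\qquad x_v=\sum_{j:\,v\in J_j}z^j_v\quad\forall v\in V,\\
&z^j(J_j)=\sum_{e\in E_j}\lambda_{i(e)},\qquad z^j(A)\le\sum_{e\in E_j:\,e\cap A\ne\emptyset}\lambda_{i(e)}\quad\forall A\subseteq J_j,\ \forall j.
\end{aligned} \tag{7}$$

A point $(x,\lambda)$ belongs to $P^{\text{emb}}$ if and only if $\lambda$ is in the unit simplex and $x$ arises by dividing the amount $\lambda_{i(e)}$ between the two ends of each $e\in E$. The second line of (7) implies $z^j\ge0$. By the max-flow min-cut theorem, it says exactly that $z^j$ arises in this way from the edges of $E_j$. Hence (7) is a formulation.

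It has $n+m+\tau_w(H)\le3\tau_w(H)$ variables, because $\tau_w(H)\ge n$. An optimal cover needs at most one set for each pair of adjacent nodes, so there are at most $n+\frac14n^2N^{1/3}\le N$ inequalities.

Finally, let $b=\lfloor w/2\rfloor\ge w/4$, and split each side into $\lceil n/(2b)\rceil$ groups of size at most $b$. The unions of one group from each side form a $w$-cover of cost $n\lceil n/(2b)\rceil\le n+2n^2/w$. □

With one piece for each edge, (7) is Balas' formulation. With a single piece, it is the cut formulation.

## 4 The trade-off for cyclic shifts

Let $\nu=n/2$, $L=\{u_1,\dots,u_\nu\}$ and $R=\{v_1,\dots,v_\nu\}$. The *shift disjunction* is defined by the matchings

$$M_i=\{u_av_{a+i}\mid a\in[\![\nu]\!]\},\qquad i=0,\dots,\nu-1,$$

with subscripts taken modulo $\nu$. After replacing $x_v$ by $1-x_v$ on $R$, it says that one vector in $[0,1]^\nu$ is a cyclic shift of another.

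**Theorem 1** *Every formulation of the shift disjunction with $D$ variables and $N$ constraints of height at most $h$ satisfies*

$$D+1\ge\frac{n^2}{96\,(h+\log(2nN))}. \tag{8}$$

*Consequently, for $n^3\le N\le2^n$, the least number of variables in a formulation with at most $N$ constraints of height at most $1+\log N$ is $\Theta(n^2/\log N)$, and a linear formulation attains this order.*

*Proof* Let $B$ be a $\frac12$-random subset of $R$, and put $A_t=\{u_1,\dots,u_t\}\cup B$.

For $1\le t\le j\le\nu$, define a vertex $p_{t,j}$ with index $j-t$ as follows. On the edge $u_av_{a+j-t}$, choose $u_a$ if $a<t$ and $v_{a+j-t}\notin B$. Otherwise choose the end in $R$. Since $1\le a+j-t<j$ for $a<t$, the vertex $p_{t,j}$ depends only on $B\cap\{v_1,\dots,v_{j-1}\}$.

Let $t'\le t$. An edge whose end in $L$ is chosen contributes nothing to $s_{A_{t'}}(p_{t,j})$, as its other end is outside $B$. An edge whose end in $R$ is chosen contributes exactly when that end is outside $B$ and $a\le t'$. By construction, this requires $a=t'=t$. Therefore

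$$s_{A_{t'}}(p_{t,j})=\begin{cases}1&\text{if }t'=t\text{ and }v_j\notin B,\\0&\text{otherwise,}\end{cases}\qquad(t'\le t). \tag{9}$$

Let $Y_t=\{p_{t,j}\mid j\ge t,\ v_j\notin B\}$. By (9) and Proposition 3,

$$D+1\ge\sum_{t=1}^{\nu}\rho(A_t,Y_t). \tag{10}$$

Now fix $t$ and $k$. Apply Proposition 5 with $\xi_j=1$ if and only if $v_j\in B$. Take $X^1_j=\{p_{t,j}\}$ for $j\ge t$, and let all the other sets be empty. By (9), $s_{A_t}$ vanishes on every $X_j^{\xi_j}$. Hence, by Proposition 2, if $k\in K(A_t)$ and $g_{A_t,k}(p_{t,j})>0$, then $j$ is live.

Put $w=6(h+\log(2nN))$. By Markov's inequality, the probability of more than $w$ live indices is at most $1/(2nN)$. There are $nN/2$ pairs $(t,k)$. So with probability at least $3/4$, each $g_{A_t,k}$ is nonzero at no more than $w$ points of $Y_t$.

On the other hand, $\sum_t|Y_t|=\sum_{j:\,v_j\notin B}j$ is distributed symmetrically about $\nu(\nu+1)/4$. It is therefore at least $n^2/16$ with probability at least $1/2$. Choose $B$ for which both events occur. Then (10) and Proposition 4 give $D+1\ge n^2/(16w)$, which is (8).

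The matching upper bound is Proposition 6. □

## 5 A lower bound for every matching disjunction

The preceding proof examines each edge at its end in $L$ only, and it loses a factor of $h+\log(2nN)$. For sparse graphs we avoid this loss by examining both ends.

Call $y\in\mathbb R^E_{\ge0}$ *$w$-sparse* if

$$y(E[J])\le|J|\qquad\forall J\subseteq V,\ |J|\le w. \tag{11}$$

Let $\tau^*_w(H)$ be the maximum of $y(E)$ over all $w$-sparse vectors. By linear programming duality, this is the least cost of a fractional $w$-cover.

**Theorem 2** *Consider a formulation of a matching disjunction with $D$ variables and $N$ constraints of height at most $h$. Let $W\ge h+\log(nN)$ and $w=6000\,W\log W$. Then*

$$D+1\ge\tau^*_w(H)/40.$$

The proof takes up the rest of this section.

### 5.1 A random chain of cuts

Let $\sigma_1,\dots,\sigma_n$ be a uniformly random ordering of $V$, and put $A_t=\{\sigma_1,\dots,\sigma_t\}$. For $e\in E$, let $p_e$ be the vertex with index $i(e)$ that chooses the later end of $e$ and the earlier end of every other edge of $M_{i(e)}$. By (5),

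$$s_{A_t}(p_e)=\begin{cases}1&\text{if }e\in\delta(A_t),\\0&\text{otherwise.}\end{cases} \tag{12}$$

For $z\in V$ and $1\le t<n$, define

$$Y_t(z)=\{p_e\mid e\in\delta(A_t),\ z\in e\},\qquad\rho_t(z)=\rho(A_t,Y_t(z)).$$

**Proposition 7** *We have*

$$\frac1n\sum_{t=1}^{n-1}\mathbb E\sum_{z\in V}\rho_t(z)\le2(D+1).$$

*Proof* If $t<t'$, then the edges defining $Y_{t'}(\sigma_{t'})$ have both ends outside $A_t$. If $t>t'$, then the edges defining $Y_{t'}(\sigma_{t'+1})$ have both ends in $A_t$. By (12), we can apply Proposition 3 once with increasing $t$ and once with decreasing $t$. This gives

$$\sum_t\rho_t(\sigma_t)\le D+1,\qquad\sum_t\rho_t(\sigma_{t+1})\le D+1. \tag{13}$$

Condition on $A_t=A$, and fix $z$. If $z\in e\in\delta(A)$, then the later end of $e$ is the one outside $A$, and no other edge of $M_{i(e)}$ contains $z$. Hence $\rho_t(z)$ is determined by the ordering of $V\setminus\{z\}$.

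The position of $z$ is independent of that ordering. It is uniform on $\{1,\dots,t\}$ if $z\in A$, and on $\{t+1,\dots,n\}$ otherwise. Therefore

$$\mathbb E[\rho_t(\sigma_t)+\rho_t(\sigma_{t+1})\mid A_t=A]=\frac1t\sum_{z\in A}\mathbb E[\rho_t(z)\mid A_t=A]+\frac1{n-t}\sum_{z\notin A}\mathbb E[\rho_t(z)\mid A_t=A].$$

Both coefficients are at least $1/n$, so the statement follows from (13). □

### 5.2 Critical nodes

We show next that for a typical cut $A$, the values $g_{A,k}(p_e)$ are concentrated on the edges spanned by a small node set. Note that $W\ge2$. Put

$$r=\lceil30\log W\rceil,\qquad q=\frac1{2r},\qquad\Lambda=48rW.$$

Then

$$4\Lambda\le w,\qquad8\Lambda^2\le2^r. \tag{14}$$

The first inequality follows from $r\le31\log W$. The second follows from $W^2\le2^{r/15}$ and from $18432\,r^2\le2^{14r/15}$, which holds for $r\ge30$.

For $A,Z\subseteq V$, let

$$X(A,Z)=\{p\in\mathcal X\mid s_{A\triangle Z'}(p)=0\ \ \forall Z'\subseteq Z\},$$

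where $\triangle$ denotes symmetric difference. These are the vertices that remain tight however $A$ is modified inside $Z$.

**Definition 5** (Critical node) A node $z$ is *critical* for $(k,A,Z)$ if

$$X(A\triangle\{z\},Z\setminus\{z\})\not\subseteq\operatorname{cl}_k(X(A,\emptyset)).$$

Let $\gamma_{k,A}(z)$ be the probability of this event when $Z$ is a $q$-random subset of the side containing $z$. The set $A$ is *good* if

$$\sum_{z\in S}\gamma_{k,A}(z)\le\Lambda\qquad\forall k\in[\![N]\!],\ \forall S\in\{L,R\}.$$

Criticality does not depend on whether $z\in Z$. Also, if $z$ is critical for some $Z$, then it is critical for every subset of $Z$.

**Proposition 8** *If $n/4\le t\le3n/4$, then $A_t$ is good with probability at least $7/8$.*

*Proof* First let $A$ be a $(t/n)$-random subset of $V$. Fix $k$, a side $S$ and a set $Z\subseteq S$, and condition on $A\setminus Z$. For $z\in Z$, let $\xi_z$ indicate whether $z\in A$.

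The set $X(A,Z\setminus\{z\})$ now depends only on $\xi_z$. Denote its two possible values by $X^0_z$ and $X^1_z$, and apply Proposition 5 with any fixed ordering of $Z$. We have

$$X_z^{\xi_z}\subseteq X(A,\emptyset),\qquad X_z^{1-\xi_z}=X(A\triangle\{z\},Z\setminus\{z\}).$$

Hence every critical $z\in Z$ is live. Thus the number $c(A,Z)$ of critical nodes in $Z$ satisfies $\mathbb E_A\,2^{c(A,Z)/6}\le2^h$.

If $Z$ is a $q$-random subset of $S$, then $\mathbb E_Z\,c(A,Z)=q\sum_{z\in S}\gamma_{k,A}(z)$. By Jensen's inequality,

$$\mathbb E_A\,2^{(q/6)\sum_{z\in S}\gamma_{k,A}(z)}\le2^h.$$

Since $q\Lambda/6=4W$, the sum in the exponent exceeds $\Lambda$ with probability at most $2^{h-4W}$.

The set $A_t$ is distributed as $A$ conditioned on $|A|=t$. This event has probability at least $1/(n+1)$, because $t$ is the most likely size of $A$. Summing over $k$ and $S$, we find that $A_t$ fails to be good with probability at most

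$$2N(n+1)2^{h-4W}\le2^{2-3W}\le1/8.\qquad\square$$

**Proposition 9** *Let $|A|=t$, $k\in K(A)$ and $e=uv\in\delta(A)$. Then*

$$\mathbb E[g_{A,k}(p_e)\mid A_t=A]\le\min\{\gamma_{k,A}(u),\gamma_{k,A}(v)\}^r.$$

*Proof* Condition on $A_t=A$. Let $z$ be either end of $e$, and let $S$ be its side. Call a node $a\in S\setminus\{z\}$ *safe* if the edge of $M_{i(e)}$ containing $a$ contributes nothing to $s_{A\triangle\{a\}}(p_e)$. Let $Z$ be the set of safe nodes.

We claim that $p_e\in X(A\triangle\{z\},Z)$. Let $A'=A\triangle\{z\}\triangle Z'$ with $Z'\subseteq Z$. Then $e\notin\delta(A')$. Every other edge of $M_{i(e)}$ contributes nothing to $s_A(p_e)$. At most one of its ends is changed in $A'$, since $Z'$ lies in one side, and such an end is safe. Hence $s_{A'}(p_e)=0$, as claimed.

By Proposition 2, it follows that $g_{A,k}(p_e)>0$ only if $z$ is critical for $(k,A,Z)$. Also, $g_{A,k}(p_e)\le1$ by (12). So it suffices to bound the probability that $z$ is critical.

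If the edge containing $a$ belongs to $\delta(A)$, then $a$ is safe. Otherwise $a$ is safe for exactly one of the two orders of the ends of that edge. For the edges of $M_{i(e)}\setminus\delta(A)$, these orders are independent and uniform. Thus $Z$ stochastically dominates a $\frac12$-random subset of $S\setminus\{z\}$.

Since $rq=1/2$, it also dominates the union of $r$ independent $q$-random subsets of $S\setminus\{z\}$. If $z$ is critical for this union, then it is critical for each of the $r$ subsets. The latter event has probability $\gamma_{k,A}(z)^r$. □

### 5.3 Proof of Theorem 2

Let $y$ be $w$-sparse. Fix $t$ with $n/4\le t\le3n/4$, and condition on $A_t=A$, where $A$ is good. For $k\in K(A)$ and $e\in\delta(A)$, write

$$a_{k,e}=g_{A,k}(p_e),\qquad J_k=\{z\in V\mid\gamma_{k,A}(z)\ge1/2\},\qquad R_k=\sum_{e\in\delta(A)\setminus E[J_k]}y_ea_{k,e}.$$

As $A$ is good, (14) gives $|J_k|\le4\Lambda\le w$.

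**Claim 1** *We have $\mathbb E[R_k\mid A_t=A]\le1$.*

*Proof* Write $\gamma=\gamma_{k,A}$. If $uv\notin E[J_k]$, then one of $\gamma(u),\gamma(v)$ is below $1/2$, so

$$\min\{\gamma(u),\gamma(v)\}^r\le2^{2-r}\gamma(u)\gamma(v).$$

By (11), the edges joining any two nodes have total weight at most 2. Proposition 9 and (14) now give

$$\mathbb E[R_k\mid A_t=A]\le2^{3-r}\sum_{u\in L}\sum_{v\in R}\gamma(u)\gamma(v)\le2^{3-r}\Lambda^2\le1.\qquad\square$$

The next step charges the edges to their ends, in the manner of Chiba and Nishizeki (1985).

**Claim 2** *For every ordering with $A_t=A$,*

$$\sum_{z\in V}\rho_t(z)\ge\tfrac12\,y(\delta(A))-\sum_{k\in K(A)}R_k.$$

*Proof* Fix $k$. Inequality (11) holds for all subsets of $J_k$. By the max-flow min-cut theorem, the weight of each $e=uv\in E[J_k]$ can therefore be divided as $y_e=y_{e,u}+y_{e,v}$, with nonnegative parts, so that every node receives at most 1 in total. Put $y_{e,z}=0$ for the other edges.

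In the following sums, $e$ ranges over $\delta(A)$. Let $d_k(z)=\sum_{e\ni z}y_ea_{k,e}$. Using $y_e\ge y_{e,z}$ and $a^2/d\ge a-d/4$, we obtain

$$\frac{\sum_{e\ni z}y_ea_{k,e}^2}{d_k(z)}\ge\sum_{e\ni z}y_{e,z}\Big(a_{k,e}-\frac{d_k(z)}4\Big)\ge\sum_{e\ni z}y_{e,z}a_{k,e}-\frac{d_k(z)}4. \tag{15}$$

If $d_k(z)=0$, then all three expressions are zero.

Since $\sum_zd_k(z)=2\sum_ey_ea_{k,e}$, summing (15) over $z$ gives

$$\sum_{z\in V}\frac{\sum_{e\ni z}y_ea_{k,e}^2}{d_k(z)}\ge\Big(\sum_ey_ea_{k,e}-R_k\Big)-\frac12\sum_ey_ea_{k,e}=\frac12\sum_ey_ea_{k,e}-R_k.$$

Now sum over $k$. The left-hand side becomes at most $\sum_z\rho_t(z)$ by Proposition 4. On the right-hand side, $\sum_ka_{k,e}=1$ by (12). □

As $|K(A)|\le D+1$, the two claims show that for every good $A$,

$$\mathbb E\Big[\sum_z\rho_t(z)\Bigm|A_t=A\Big]\ge\tfrac12\,y(\delta(A))-(D+1).$$

Each edge belongs to $\delta(A_t)$ with probability $\frac{2t(n-t)}{n(n-1)}\ge\frac38$. By Proposition 8, with probability at least $1/4$ it belongs to $\delta(A_t)$ and $A_t$ is good. Ranks are nonnegative, so

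$$\mathbb E\sum_z\rho_t(z)\ge\max\{0,\ y(E)/8-(D+1)\}.$$

There are at least $n/2$ integers $t$ between $n/4$ and $3n/4$. Proposition 7 therefore yields

$$2(D+1)\ge\tfrac12\big(y(E)/8-(D+1)\big),$$

that is, $D+1\ge y(E)/40$. □

## 6 Optimality of Balas' formulation and of partial aggregation

### 6.1 Random matchings

**Theorem 3** *For every $\eta\in(0,1)$ there is an $n_0$ with the following property. Let $n\ge n_0$ be even, $m\le n^{1-\eta}$ and $\theta=n^{1-\eta}/m$. Choose the perfect matchings $M_1,\dots,M_m$ independently and uniformly at random. Then, with probability at least $1-2/n$, every formulation with at most $2^\theta$ constraints of height at most $\theta+2$ has at least $\eta mn/800$ variables.*

*Proof* We apply Theorem 2 with $W=2\theta+2+\log n$. Since $1\le\theta\le n$, for $n$ large in terms of $\eta$ we have

$$w=6000\,W\log W\le\theta n^{\eta/2}=n^{1-\eta/2}/m.$$

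Let $\Delta=\lceil4/\eta\rceil$, so that $4\le\Delta\le5/\eta$. We show that the constant vector $y_e=1/\Delta$ is $w$-sparse with the stated probability.

Put $\nu=n/2$. A random perfect matching contains $s$ prescribed pairs with probability either zero or $(\nu-s)!/\nu!\le(\mathrm e/\nu)^s$. A set $J$ of size $j\le w$ admits at most $mj^2/4$ choices of a pair between $J\cap L$ and $J\cap R$ together with a matching index. Hence

$$\Pr\big[|E[J]|\ge\Delta j\big]\le\Big(\frac{\mathrm e\,mj}{4\Delta}\Big)^{\Delta j}\Big(\frac{2\mathrm e}{n}\Big)^{\Delta j}\le\Big(\frac{mj}{n}\Big)^{\Delta j}\le n^{-2j}.$$

There are at most $n^j$ sets of size $j$. Thus $y$ fails to be $w$-sparse with probability at most $\sum_{j\ge1}n^{-j}\le2/n$.

If $y$ is $w$-sparse, then Theorem 2 gives

$$2D\ge D+1\ge\frac{mn}{80\Delta}\ge\frac{\eta mn}{400}.\qquad\square$$

For matching disjunctions, the permitted value of $\log N$ is best possible up to an arbitrarily small power of $n$. Indeed, if $n$ is large and $\log N\ge n^{1+\eta}/m$, then Proposition 6 gives a linear formulation with $O(n+mn^{1-\eta})$ variables.

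Other encodings of the alternatives do not help in the worst case. The polytopes $P_i\times\epsilon_i$ form a disjunction in dimension $n+m\le2n$. It is again network flow representable: add a terminal node for each $\lambda_i$, and join it to the source in the $i$th tree only. Its convex hull is $P^{\text{emb}}$. So Theorem 3 applies to every mixed-integer model of this disjunction whose continuous relaxation projects onto the convex hull, whatever integer variables it uses.

### 6.2 Arbitrary matchings

**Theorem 4** *There is an absolute constant $c>0$ with the following property. Let $n\ge4$, $m\le n$, $N\ge n^3$ and $w=\frac13\log N$. For a matching disjunction with graph $H$, let $D^*$ be the least number of variables in a formulation with at most $N$ constraints of height at most $1+\log N$. Then*

$$\frac{c\,\tau_w(H)}{(\log\log N)^2}\le D^*\le3\,\tau_w(H),$$

*and the upper bound is achieved by the linear formulation (7).*

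*Proof* The upper bound is Proposition 6. For the lower bound, put $W=3\log N$ and $w'=6000\,W\log W$. Theorem 2 gives

$$\tau^*_{w'}(H)\le40(D^*+1)\le80D^*. \tag{16}$$

In a weighted set covering problem whose sets have at most $d$ elements, the integer optimum is at most $1+\ln d$ times the fractional optimum (Chvátal, 1979). Take the pairs of adjacent nodes as the elements. Then $d\le w'^2$, so

$$\tau_{w'}(H)\le(1+2\ln w')\,\tau^*_{w'}(H). \tag{17}$$

Next, split each set $J$ of a $w'$-cover into at most $1+4w'/w$ groups of size at most $\lfloor w/2\rfloor$. If there is more than one group, replace $J$ by all the unions of two groups. The result is a $w$-cover, and so

$$\tau_w(H)\le(1+4w'/w)\,\tau_{w'}(H). \tag{18}$$

The factors in (17) and (18) are both $O(\log\log N)$. Combining (16)–(18) proves the statement. □

## 7 Final remarks

For the disjunctions of Theorem 3, an ideal formulation must either keep a constant fraction of the variables of (3) or use more than $2^{n^{1-\eta}/m}$ constraints. Convex polynomial and second-order cone constraints do not change this. Hence the exponential family of cuts separated by Dobrovoczki and Kis (2024) cannot, in general, be replaced by a polynomial-size system with $o(mn)$ variables, even when the laminar families consist of disjoint pairs.

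Three questions remain open. First, we have not optimized the constants, and we do not know whether a fraction $1-o(1)$ of $\sum_i\dim P_i$ variables can be necessary in the range of Theorem 3. Second, matching disjunctions always allow a saving when $\log N$ is much larger than $n/m$. Laminar families with larger sets might resist aggregation beyond this threshold. Third, our proofs use vertices at which a cut inequality is exactly tight, so they give no bound for relaxations that only approximate $P^{\text{emb}}$.

## Appendix A Proofs of statements in Sect. 2

We use the following facts from Rockafellar (1970). Every point of a convex set $C$ lies in the relative interior of exactly one face (Theorem 18.2). A face of $C$ that meets the relative interior of a convex subset of $C$ contains that subset (Theorem 18.1). If the relative interiors of finitely many convex sets have a common point, then the normal cone of their intersection at any of its points is the sum of their normal cones (Corollary 23.8.1).

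**Proof of Proposition 1** Let $C=\{f\le0\}$, and let $F$ be a nonempty proper face. Points with $f<0$ are interior to $C$, so $f$ vanishes on $F$. Being a polynomial, it vanishes on the affine hull of $F$. This hull therefore lies in $C$, and it equals $F$ because $F$ is a face. An affine subspace has no nonempty proper face, so the height is at most 2.

Next let $C=\phi^{-1}(K)$, where $\phi$ is affine and $K$ is convex. Let $F$ be a nonempty face of $C$, and take a point $\zeta$ in its relative interior. Let $G$ be the face of $K$ with $\phi(\zeta)$ in its relative interior. Then $G$ is the smallest face of $K$ containing $\phi(F)$. Moreover, $\phi^{-1}(G)$ is a face of $C$ with $\zeta$ in its relative interior, so it equals $F$. Thus the map $F\mapsto G$ preserves strict inclusion, and the height of $C$ is at most that of $K$.

The nonempty faces of a second-order cone are the origin, the extreme rays and the cone itself. The nonempty faces of the cone of positive semidefinite matrices of order $b$ correspond, with inclusion preserved, to the linear subspaces of $\mathbb R^b$. This gives the remaining two bounds. □

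**Proof of Proposition 2** Take a point $\zeta^0$ in the relative interior of $Q$. For $k=0,\dots,N$, let $C'_k$ be the face of $C_k$ with $\zeta^0$ in its relative interior. Then $Q\subseteq C'_k$, so $Q=\bigcap_kC'_k$.

The affine function $s_A\circ\psi$ is nonnegative on $Q$. By (5) it vanishes at some $\zeta^*\in Q$, since we may choose an end in $A$ on every edge that has one. Its negative gradient is thus normal to $Q$ at $\zeta^*$. The sum rule for normal cones gives

$$s_A\circ\psi=\sum_{k=0}^Nf_k,$$

where $f_k$ is affine, nonnegative on $C'_k$, and zero at $\zeta^*$. The function $f_0$ vanishes on $C'_0=C_0$, because this set is an affine subspace.

Let $\mathcal L$ be the space of functions $p\mapsto f(\hat p)$ on $\mathcal X$, where $f$ is affine on $\mathbb R^D$. It has dimension at most $D+1$ and does not depend on $A$. By Carathéodory's theorem for cones, $s_A$ is a combination of at most $D+1$ of the functions $p\mapsto f_k(\hat p)$, $k\in[\![N]\!]$, with positive coefficients. Let the $g_{A,k}$ be the terms of this combination. This proves properties 1 and 3.

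If $s_A$ vanishes on $X$, then so does every $g_{A,k}$. The set $\{\zeta\in C'_k\mid f_k(\zeta)=0\}$ is a face of $C'_k$, hence of $C_k$, and it contains the lifts of the members of $X$. It therefore contains $F_k(X)$, which proves property 2. □

**Proof of Proposition 3** Form the matrix with rows $(t,k)$ for $k\in K(A_t)$, columns $(t',p)$ for $p\in Y_{t'}$, and entries $g_{A_t,k}(p)$. Its rank is at most $D+1$ by Proposition 2. Since $0\le g_{A_t,k}\le s_{A_t}$, the blocks with $t<t'$ are zero. The rank of a block triangular matrix is at least the sum of the ranks of its diagonal blocks. □

**Proof of Proposition 4** Write $g_k=g_{A,k}$ and $d_k=\sum_{p\in Y}y_pg_k(p)$. Consider the $Y\times Y$ matrix

$$B_{p,p'}=\sum_{k:\,d_k>0}\frac{g_k(p)\,y_{p'}\,g_k(p')}{d_k}.$$

Its columns are combinations of the vectors $g_k|_Y$, so its rank is at most $\rho(A,Y)$. It is nonnegative, and its row sums are at most $\sum_kg_k(p)=1$. Hence all its eigenvalues have modulus at most 1, and its trace is at most its rank. The trace is the right-hand side of (6).

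For the last assertion, take $y=\mathbf 1$. By the Cauchy–Schwarz inequality, the $k$th term of (6) is at least $d_k/w$, and $\sum_kd_k=|Y|$. □

**Proof of Proposition 5** Let $G_j=F_k\big(\bigcup_{j'\le j}X_{j'}^{\xi_{j'}}\big)$, so that $G_0=\emptyset$. Among the first $j$ indices, let $\ell_j$ be the number of live ones, and let $b_j$ be the number at which this face strictly increases. Then $b_T\le h$.

Whether $j$ is live is determined by $\xi_1,\dots,\xi_{j-1}$. If it is live, then at least one value of $\xi_j$ gives $G_j\ne G_{j-1}$, and this value has probability at least $1/4$. Since $2^{1/6}\big(\frac34+\frac14\cdot\frac12\big)<1$, the sequence $2^{\ell_j/6-b_j}$ is a supermartingale starting at 1. Consequently,

$$\mathbb E\,2^{\ell/6}\le2^h\,\mathbb E\,2^{\ell_T/6-b_T}\le2^h.\qquad\square$$
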